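\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,dsfont,mathrsfs}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\J}{\mathcal J}
\newcommand{\U}{\mathcal U}
\newcommand{\M}{\mathcal M}
\newcommand{\LL}{\mathcal L}
\newcommand{\X}{\mathcal X}
\newcommand{\BB}{\mathbb B}
\newcommand{\e}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A Pick matrix criterion for the bang-bang property in the bilinear optimal control of reaction-diffusion systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

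\begin{abstract}
We characterise the coefficients $(d_i,\beta_i)$ for which optimal controls $0\leq m\leq 1$ of the system $\partial_tu_i-d_i\Delta u_i=\beta_i m u_i+f_i(t,x,u)$, $1\leq i\leq N$, are always bang-bang. The system is set in a torus, or in a smooth bounded domain with Neumann conditions, in any dimension. Reaction terms and payoffs are $\mathscr C^2$ in $u$, and the states are assumed to be uniformly bounded. We maximise an integral functional of the state, either under a volume constraint, in which case it is assumed to have a positive derivative in $m$, or with a positive price on $m$, in which case no monotonicity is assumed. For controls $m(t,x)$, all maximisers of all these problems are characteristic functions if and only if the Pick matrix $\big(\frac{\beta_i+\beta_j}{d_i+d_j}\big)$, formed with the indices for which $\beta_i\neq0$, is positive semi-definite. For controls $m(x)$, the condition is that the corresponding ratios $\beta_i/d_i$ be equal and positive. When the relevant condition fails, we build problems whose only maximiser is a constant, so that no optimal shape exists. For large diffusion, this already happens for uncoupled heat equations with a linear payoff and, for controls $m(x)$, in a Lotka-Volterra competition model. The main tool is a pointwise second order optimality condition with a frequency parameter.
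\end{abstract}

\section{Introduction}
\subsection{Scope of the paper and informal statement of the results}

Consider a population which diffuses and whose growth rate $m\in[0,1]$ is a resource to be distributed in a fixed amount. If the payoff increases with the population, then every optimal distribution is a characteristic function. This is the \emph{bang-bang property}. It was proved for elliptic equations by Mazari, Nadin and Privat \cite{MNP}, for one-dimensional parabolic equations with controls $m(x)$ by Mazari \cite{M1}, and for controls $m(t,x)$ in any dimension by the same author \cite{M2}. These theorems require no convexity of the reaction term or of the payoff. They concern a single equation, and they use the maximum principle to give a sign to the state and to the adjoint state.

A resource is usually shared by several species, which may compete with or prey on each other. This leads to the system
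\begin{equation}\label{eq:sys}
\partial_tu_i-d_i\Delta u_i=\beta_i\,m\,u_i+f_i(t,x,u_1,\dots,u_N),\qquad 1\leq i\leq N,
\end{equation}
where $d_i>0$ is the mobility of species $i$ and $\beta_i\in\R$ is its response to the resource. The components of the adjoint state now have no sign, even when adding resources is always profitable. We ask for which $(d_i,\beta_i)$ the bang-bang property still holds whatever the interactions $f_i$ and the payoff.

We answer this question completely. Let $I:=\{i:\beta_i\neq0\}$, which we always assume to be non-empty, and let
\begin{equation}\label{eq:pick}
\Pi:=\left(\frac{\beta_i+\beta_j}{d_i+d_j}\right)_{i,j\in I}.
\end{equation}
For time-dependent controls, and within the class of problems described below, \emph{the bang-bang property holds for all data if and only if $\Pi$ is positive semi-definite}. For two species with $\beta_1,\beta_2>0$, this condition reads
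\begin{equation}\label{eq:two}
\left|\ln\frac{\beta_1}{\beta_2}\right|\leq\left|\ln\frac{d_1}{d_2}\right| :
\end{equation}
the species must differ no more in their response than in their mobility. For time-independent controls the condition is much more rigid: $\beta_i/d_i$ must be a positive constant on $I$. Both conditions reduce to $\beta_1>0$ when $N=1$, so that the difference between the two classes of controls cannot be seen on a single equation.

\subsection{Main model and results}
\subsubsection{The parabolic system}
Throughout, $\Omega$ is either a flat torus or a smooth, bounded, connected open set, of dimension $n\geq1$. In the second case all equations carry homogeneous Neumann conditions. We fix $T>0$ and $m_0\in(0,1)$, and we set $Q:=(0,T)\times\Omega$, $D:=\mathrm{diag}(d_i)$, $B:=\mathrm{diag}(\beta_i)$ and $\one:=(1,\dots,1)$.

\paragraph{Admissible controls}
We define
\[
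\U:=\{m\in L^\infty(Q):0\leq m\leq1\},\qquad
\M:=\Big\{m\in\U:\int_\Omega m(t,\cdot)=m_0|\Omega|\text{ for a.e. }t\Big\}.
\]
Their time-independent (or \emph{static}) elements form the sets $\U_s$ and $\M_s$. A control is \emph{bang-bang} if its \emph{singular set} $\{0<m<1\}$ has measure zero.

\paragraph{State equation and functional}
The state $u_m:Q\to\R^N$ is the weak solution of
\begin{equation}\label{eq:state}
\partial_tu_m-D\Delta u_m=m\,g(u_m)+f(t,x,u_m)\ \text{ in }Q,\qquad u_m(0,\cdot)=u^0 .
\end{equation}
Unless stated otherwise $g(u)=Bu$, which gives \eqref{eq:sys}. Some results allow for any $g\in\mathscr C^2(\R^N;\R^N)$. The functional is
\[
\J(m):=\iint_Qj_1(t,x,u_m)+\int_\Omega j_2(x,u_m(T,\cdot)).
\]
By \emph{data} we mean a quadruple $(u^0,f,j_1,j_2)$ that satisfies the following two assumptions.
\begin{itemize}
\item[$(\mathbf H_1)$] $u^0\in L^\infty(\Omega;\R^N)$. The functions $f,j_1,j_2$ are measurable in $(t,x)$ and $\mathscr C^2$ in $u$. They and their first two derivatives in $u$ are bounded, uniformly in $(t,x)$, for $u$ in any bounded set.
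\item[$(\mathbf H_2)$] For every $m\in\U$, \eqref{eq:state} has a bounded solution in $Q$, and $\sup_{m\in\U}\|u_m\|_{L^\infty(Q)}<\infty$.
\end{itemize}
The second assumption only rules out blow-up. No sign is imposed on $u^0$, $f$ or $\partial_uf$.

\paragraph{Adjoint state and monotonicity}
Let $V_m:=m\,g'(u_m)+\partial_uf(t,x,u_m)$. The adjoint state $p_m$ solves
\begin{equation}\label{eq:adj}
-\partial_tp_m-D\Delta p_m=V_m^{\top}p_m+\nabla_uj_1(t,x,u_m),\qquad p_m(T,\cdot)=\nabla_uj_2(x,u_m(T,\cdot)).
\end{equation}
The derivative of $\J$ at $m$ in the direction $h$ is $\iint_Qh\,\Phi_m$ (Lemma \ref{le:exp}), where
\[
\Phi_m:=p_m\cdot g(u_m)
\]
is the \emph{switch function}. We call $\J$ \emph{increasing} if $\Phi_m>0$ a.e. in $Q$ for every $m\in\U$. This is the property which, in \cite{M1}, follows from the monotonicity of $j_1$ and $j_2$.

\paragraph{Optimisation problems}
We consider a constrained problem and, for a price $c>0$, a penalised one:
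\[
(\mathbf P)\quad\boxed{\max_{m\in\M}\J(m)}\qquad\qquad
(\mathbf P_c)\quad\boxed{\max_{m\in\U}\Big(\J(m)-c\iint_Qm\Big)}
\]
The same problems posed on $\M_s$ and $\U_s$ are denoted by $(\mathbf P^s)$ and $(\mathbf P_c^s)$. All four have solutions, see Appendix \ref{app}.

\subsubsection{Main results}

\begin{theorem}[Time-dependent controls]\label{th:dyn}
Fix $\Omega,T,m_0,D$ and $B$. The following are equivalent.
\begin{enumerate}
\item[(i)] The matrix $\Pi$ of \eqref{eq:pick} is positive semi-definite.
\item[(ii)] For all data such that $\J$ is increasing, every solution of $(\mathbf P)$ is bang-bang.
\item[(iii)] For all data and all $c>0$, every solution of $(\mathbf P_c)$ is bang-bang.
\end{enumerate}
If (i) fails, there are data and a price $c>0$ for which the constant $m_0$ is the only solution of $(\mathbf P)$ and of $(\mathbf P_c)$. These data do not depend on $(t,x)$, each $f_i$ is an affine function of $u_i$ alone, all states are positive, and $\J$ is increasing.
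\end{theorem}

\begin{theorem}[Static controls]\label{th:stat}
All the assertions of Theorem \ref{th:dyn} hold for $(\mathbf P^s)$ and $(\mathbf P^s_c)$ once (i) is replaced with
\begin{enumerate}
\item[(i$_s$)] There exists $\kappa>0$ such that $\beta_i=\kappa d_i$ for all $i\in I$.
\end{enumerate}
\end{theorem}

The counterexamples in these two theorems have concave quadratic payoffs. Conditions (i) and (i$_s$) are unchanged when $D$ is multiplied by a number $\mu>0$, and if $\mu$ is large then no reaction term and no concavity are needed.

\begin{theorem}[Linear counterexamples]\label{th:lin}
Consider
\[
\partial_tu_i-\mu d_i\Delta u_i=\beta_imu_i,\qquad u_i(0,\cdot)=1,\qquad \J(m)=\sum_{i=1}^N\gamma_i\int_\Omega u_i(T,\cdot).
\]
If (i) fails, there exist $\gamma\in\R^N$ and $\mu_0>0$ such that, for $\mu\geq\mu_0$, we have $\Phi_m>0$ for all $m\in\M$, and $m_0$ is the only solution of $(\mathbf P)$. If (i$_s$) fails, the same holds with $(\mathbf P^s)$ in place of $(\mathbf P)$.
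\end{theorem}

\paragraph{An application to two competing species}
Let $\chi\in(0,1)$ and $\theta:=m_0/(1+\chi)$. We consider the Lotka-Volterra system
\begin{equation}\label{eq:LV}
\begin{cases}
\partial_tu_1-\mu d_1\Delta u_1=u_1(m-u_1-\chi u_2),\\
\partial_tu_2-\mu d_2\Delta u_2=u_2(m-u_2-\chi u_1),
\end{cases}
\qquad u_1(0,\cdot)=u_2(0,\cdot)=\theta,
\end{equation}
which starts at the coexistence equilibrium of the uniform habitat. We maximise the final size $\J(m)=\int_\Omega u_1(T,\cdot)$ of the first population. Set
\[
\rho:=\frac{\int_0^Te^{-\theta s}\sinh(\chi\theta s)\,ds}{\int_0^Te^{-\theta s}\cosh(\chi\theta s)\,ds}\in(0,1).
\]

\begin{theorem}\label{th:LV}
Assume that $d_2/d_1\neq\rho$. There exists $\mu_0>0$ such that, for \eqref{eq:LV} with $\mu\geq\mu_0$:
\begin{enumerate}
\item every solution of $(\mathbf P)$ is bang-bang;
\item if $d_2/d_1>\rho$, every solution of $(\mathbf P^s)$ is bang-bang;
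\item if $d_2/d_1<\rho$, the constant $m_0$ is the only solution of $(\mathbf P^s)$.
\end{enumerate}
\end{theorem}
For a single logistic population at equilibrium, the uniform habitat \emph{minimises} the population size \cite{Lou}. Here a slow enough competitor makes it the best static habitat.

\paragraph{Some remarks on the criterion}
\begin{remark}[Interpolation]\label{re:pick}
Pick's theorem \cite{Pick,YS} states that $\Pi$ is positive semi-definite if and only if there is a holomorphic function $\Psi$ on $\{\mathrm{Re}\,z>0\}$ with $\mathrm{Re}\,\Psi\geq0$ and $\Psi(d_i)=\beta_i$ for $i\in I$. Thus (i) holds for arbitrary mobilities when $\beta_i=d_i^{\,s}$ with $|s|\leq1$, and in particular for a common growth rate $\beta_i=1$. Inequality \eqref{eq:two}, which is the condition $\det\Pi\geq0$, is the Schwarz-Pick lemma. The criterion cannot be checked pair by pair: for $d=(1,2,4)$ and $\beta=(1,2,1)$ each pair satisfies \eqref{eq:two}, but $\det\Pi=-1/100$.
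\end{remark}

\begin{remark}[The role of monotonicity]
Statement (iii) covers tracking-type functionals with arbitrary bounded targets, as well as sign-changing states. In (ii), positivity of the switch function is only used at the maximiser. What matters in both cases is that the marginal value of the resource is positive on the singular set.
\end{remark}

\subsection{Comments on the proofs}\label{se:comments}
We start with a formal computation, which is not used in the proofs. Add to $m$ the travelling wave $\e\cos(kx_1+\tau k^2t)$, with $k$ large. It has zero mean, so it costs nothing. A two-scale expansion indicates that it raises the effective growth rate of species $i$ by
\[
\frac{\e^2}{2k^2}\,\beta_i^2\,\frac{d_i}{d_i^2+\tau^2},
\]
while the second derivatives of $f,j_1,j_2$ only contribute at order $k^{-4}$. Suppose that a superposition of such waves gives each species a gain proportional to $\beta_i$. It then acts like a free supply of resource, and no control can be optimal on a region where such waves are admissible. Since $d/(d^2+\tau^2)$ is, up to a factor $\pi$, the Poisson kernel of the half-plane, finding this superposition is an interpolation problem for positive harmonic functions. This is where $\Pi$ comes from. Static controls only have access to $\tau=0$, which leads to (i$_s$).

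The rigorous counterpart is the following pointwise condition. For $u,p\in\R^N$ and $\tau\in\R$, let
\begin{equation}\label{eq:Lambda}
\Lambda(u,p;\tau):=p\cdot g'(u)\,D(D^2+\tau^2)^{-1}g(u).
\end{equation}

\begin{theorem}[Frequency condition on the singular set]\label{th:LC}
Let $g\in\mathscr C^2(\R^N;\R^N)$ and assume $(\mathbf H_1)$-$(\mathbf H_2)$.
\begin{enumerate}
\item If $m$ solves $(\mathbf P)$ or $(\mathbf P_c)$ then, for a.e. $(t,x)\in\{0<m<1\}$,
\[\Lambda\big(u_m(t,x),p_m(t,x);\tau\big)\leq0\quad\text{for all }\tau\in\R.\]
\item If $m$ solves $(\mathbf P^s)$ or $(\mathbf P_c^s)$ then, for a.e. $x\in\{0<m<1\}$,
\[\int_0^T\Lambda\big(u_m(t,x),p_m(t,x);0\big)\,dt\leq0.\]
\end{enumerate}
\end{theorem}

The singular set is only measurable, and cutting a wave off to it creates low frequencies. In \cite{MNP,M1} these are removed by a codimension argument, which is enough because, for one equation, every high frequency contributes with the same sign. For a system we must prescribe the ratio $\tau$, and we must also respect a volume constraint at each time. We do so by concentrating the perturbation at a parabolic density point of the singular set, with a profile for which all $N$ heat equations have compactly supported solutions.

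The second step is a converse (Proposition \ref{pr:counter}). Any pair $(u,p)$ with $p\cdot g(u)>0$ that passes the test of Theorem \ref{th:LC} is the state and the adjoint state of a singular \emph{global} maximiser for suitable data. The last step is algebraic: in the time-dependent case, such a pair exists exactly when $\Pi$ has a negative eigenvalue (Lemma \ref{le:pick}).

\subsection{Consequences for shape optimisation}
Restricting $(\mathbf P)$ to controls $m=\mathds 1_E$ gives a shape optimisation problem for a moving set $E\subset Q$ of prescribed volume. If (i) holds and $\J$ is increasing, this problem has a solution. In our counterexamples it has none. Indeed, $m_0$ is a weak-$*$ limit of bang-bang elements of $\M_s$ and $\J$ is weak-$*$ continuous, so the supremum over shapes is $\J(m_0)$, and no shape attains it. The same applies to $(\mathbf P^s)$. The results of \cite{M1,M2} were presented as counterparts of the theorem of Buttazzo and Dal Maso \cite{BDM}, in which monotonicity yields existence. Theorems \ref{th:dyn} and \ref{th:stat} determine the systems \eqref{eq:sys} to which this principle extends.

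\subsection{Bibliographical references}
\subsubsection{Bilinear control of one equation}
For the stationary logistic equation, the bang-bang property was obtained under a regularity assumption in \cite{NY}, and in general in \cite{MNP}. The idea of testing the second derivative on rapidly varying perturbations supported in the singular set comes from these works and from \cite{M1}. Perturbations concentrated in time are used in \cite{M2}. For additive controls of a scalar equation, a pointwise second order condition on a measurable singular set is proved in \cite{MN}; in that case $g'=0$ and $\Lambda$ vanishes. The recent paper \cite{FMP} treats constrained and penalised problems for scalar elliptic equations with monotone payoffs. It proves regularity results for the optimal sets, in part by blowing up second order conditions. For $N=1$, the implication (i)$\Rightarrow$(ii) is essentially the result of \cite{M2}, and its static version for $n=1$ is that of \cite{M1}. We know of no earlier criterion for systems.

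\subsubsection{Singular controls and frequency methods}
Theorem \ref{th:LC} plays the role of the conditions of Kelley and Goh \cite{Kelley,Goh} for singular arcs. These were extended to bilinear evolution equations in \cite{ABK}, for controls that depend on time only. Our localisation follows the pattern of the classical proof of the Legendre-Hadamard condition. Testing a steady control against oscillations of all frequencies is the principle of the $\pi$-test in periodic control \cite{BFG}, and the link between frequency inequalities and dissipativity, used in Lemma \ref{le:diss}, is classical \cite{Willems}. Lemma \ref{le:pick} is a dual form of Pick's theorem, which we prove for completeness.

\section{Proof of Theorems \ref{th:dyn}, \ref{th:stat} and \ref{th:LC}}
In Sections \ref{se:exp} to \ref{se:counter}, $g$ is any $\mathscr C^2$ map. We write $\LL:=\partial_t-D\Delta$. We denote by $\|\cdot\|$ the norm of $L^2(Q)$, by $\X$ the space $L^2(0,T;H^1(\Omega))$ and by $\X'$ its dual, and we set
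\[
\|w\|_*^2:=\|w\|^2+\int_\Omega|w(T,\cdot)|^2.
\]
We use two standard estimates, recalled in Appendix \ref{app}. If $V$ is a bounded matrix field, $(\LL-V)e=F_1+F_2$ and $e(0,\cdot)=0$, then
\begin{gather}
\sup_{t\in[0,T]}\|e(t,\cdot)\|_{L^2(\Omega)}+\|e\|_{\X}\leq C\big(\|F_1\|_{L^1(0,T;L^2)}+\|F_2\|_{\X'}\big),\label{eq:energy}\\
\|e\|_{L^\infty}\leq C\|F_1+F_2\|_{L^\infty}.\label{eq:sup}
\end{gather}
For the same reasons, $u_m$ and $p_m$ belong to $\X\cap L^\infty(Q)$.

\subsection{Expansion of the functional \emph{via} the adjoint state}\label{se:exp}
Fix $m\in\U$, and set
\[
a:=g(u_m),\qquad b:=g'(u_m)^\top p_m,\qquad\text{so that}\qquad\Lambda(u_m,p_m;\tau)=\sum_{i=1}^Na_ib_i\frac{d_i}{d_i^2+\tau^2}.
\]
Both $a$ and $b$ belong to $\X\cap L^\infty(Q)$. For $h\in L^\infty(Q)$, let $\dot u=\dot u[h]$ solve
\[
(\LL-V_m)\dot u=ha,\qquad\dot u(0,\cdot)=0.
\]

\begin{lemma}\label{le:exp}
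There is a constant $C_0$, independent of $h$, such that, as $\e\to0$ with $m+\e h\in\U$,
\[
\Big|\J(m+\e h)-\J(m)-\e\iint_Qh\,\Phi_m-\e^2\iint_Qh\,b\cdot\dot u\Big|\leq C_0\e^2\|\dot u\|_*^2+O(|\e|^3).
\]
\end{lemma}
\begin{proof}
Let $w:=u_{m+\e h}-u_m$. By $(\mathbf H_1)$-$(\mathbf H_2)$ and the mean value theorem, $\LL w=\tilde Vw+\e ha$ with $\tilde V$ uniformly bounded. Hence $\|w\|_{L^\infty}=O(|\e|)$ by \eqref{eq:sup}. Taylor's formula gives
\begin{equation}\label{eq:w}
(\LL-V_m)w=\e ha+\e h\,g'(u_m)w+O(|w|^2),
\end{equation}
and \eqref{eq:sup} then yields $w=\e\dot u+O(\e^2)$ uniformly. Expanding $j_1,j_2$ and testing \eqref{eq:adj} against $w$, we find
\[
\J(m+\e h)-\J(m)=\iint_Qp_m\cdot(\LL-V_m)w+O(\|w\|_*^2).
\]
The implicit constants here and in \eqref{eq:w} do not depend on $\e$ or $h$. Inserting \eqref{eq:w}, and then $w=\e\dot u+O(\e^2)$, proves the lemma.
\end{proof}

Assume now that $m$ solves one of our four problems. For $\delta>0$ let $\omega_\delta:=\{\delta<m<1-\delta\}$. Let $h$ be bounded and vanish outside $\omega_\delta$; in the static problems we also take $h$ static. Then $m\pm\e h\in\U$ for small $\e$. In the penalised problems the first order term must vanish, whence
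\begin{equation}\label{eq:first}
\Phi_m=c\ \text{ for }(\mathbf P_c),\qquad\int_0^T\Phi_m\,dt=cT\ \text{ for }(\mathbf P^s_c),\qquad\text{a.e. in }\{0<m<1\}.
\end{equation}
If in addition $\int_\Omega h(t,\cdot)=0$ for a.e. $t$, then $\J(m\pm\e h)\leq\J(m)$ in all four problems. Adding the two expansions gives
\begin{equation}\label{eq:second}
\iint_Qh\,b\cdot\dot u[h]\leq C_0\|\dot u[h]\|_*^2 .
\end{equation}
Since $\{0<m<1\}=\bigcup_k\omega_{1/k}$, it is enough to prove Theorem \ref{th:LC} a.e. in $\omega_\delta$ for a fixed $\delta$.

\subsection{Construction of admissible perturbations}\label{se:pert}
Given $X_0=(t_0,x_0)\in Q$ and a small $r>0$, let $\BB_r$ be the ball of centre $x_0$ and radius $r$, and let $Q_r:=(t_0-r^2,t_0+r^2)\times\BB_r$. These cylinders are the balls of a metric for which the Lebesgue measure is doubling, so the Lebesgue differentiation theorem applies to them.

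\begin{lemma}\label{le:pert}
Assume that $|Q_r\setminus\omega_\delta|=o(r^{n+2})$. Let $H=H(s,y)$ be smooth, supported in $\{|s|<1,\,|y|<1\}$, with $\int H(s,y)\,dy=0$ for all $s$. Set $H_r(t,x):=H\big(\frac{t-t_0}{r^2},\frac{x-x_0}r\big)$. There are measurable functions $h_r$, vanishing outside $\omega_\delta\cap Q_r$, such that
\[
|h_r|\leq2\|H\|_{L^\infty},\qquad\int_\Omega h_r(t,\cdot)=0\ \text{ for a.e. }t,\qquad\|h_r-H_r\|^2=o(r^{n+2}).
\]
The same holds without the time variable at a density point $x_0$ of a set $\omega_\delta\subset\Omega$, with $\|h_r-H_r\|_{L^2(\Omega)}^2=o(r^n)$.
\end{lemma}
\begin{proof}
Let $\omega(t):=\{x\in\BB_r:(t,x)\in\omega_\delta\}$. Define
\[
h_r(t,\cdot):=\mathds 1_{\omega(t)}\Big(H_r(t,\cdot)-\frac1{|\omega(t)|}\int_{\omega(t)}H_r(t,\cdot)\Big)
\]
if $|\omega(t)|>0$, and $h_r(t,\cdot):=0$ otherwise. This function is measurable by Fubini's theorem, and the first two properties are clear. Since $H_r(t,\cdot)$ has zero integral over $\BB_r$,
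\[
\int_\Omega|h_r-H_r|(t,\cdot)\leq\int_{\BB_r\setminus\omega(t)}|H_r(t,\cdot)|+\Big|\int_{\omega(t)}H_r(t,\cdot)\Big|\leq2\int_{\BB_r\setminus\omega(t)}|H_r(t,\cdot)|.
\]
Therefore $\|h_r-H_r\|^2\leq6\|H\|_{L^\infty}^2|Q_r\setminus\omega_\delta|$. The static case is identical.
\end{proof}

\subsection{Localisation for time-dependent controls}\label{se:locdyn}
\begin{proof}[Proof of Theorem \ref{th:LC}, part 1]
Let $X_0\in\omega_\delta$ be a Lebesgue point of $\mathds 1_{\omega_\delta}$, $a$ and $b$ for the cylinders $Q_r$. Write $a^0:=a(X_0)$ and $b^0:=b(X_0)$. Let $W$ be real, smooth and supported in $\{|s|<1,\,|y|<1\}$. Define
\[
H:=\prod_{j=1}^N(\partial_s-d_j\Delta_y)\,\partial_{y_1}W,\qquad Z_i:=\prod_{j\neq i}(\partial_s-d_j\Delta_y)\,\partial_{y_1}W .
\]
Then $(\partial_s-d_i\Delta_y)Z_i=H$ for every $i$, and $H$ has zero integral in $y$. Let $h_r$ be given by Lemma \ref{le:pert}, and let $z_r$ have components
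\[
z_{r,i}(t,x):=r^2a_i^0\,Z_i\Big(\frac{t-t_0}{r^2},\frac{x-x_0}{r}\Big).
\]
This function is supported in $Q_r$, solves $\LL z_r=H_ra^0$, and satisfies $\|z_r\|_*^2=O(r^{n+6})$.

\emph{Estimate of the remainder.} The function $e_r:=\dot u[h_r]-z_r$ vanishes at $t=0$ and solves
\[
(\LL-V_m)e_r=F_r:=h_ra-H_ra^0+V_mz_r .
\]
By Lemma \ref{le:pert} and the choice of $X_0$, we have $\|F_r\|=o(r^{(n+2)/2})$. As $F_r$ is supported in a time interval of length $2r^2$, the Cauchy-Schwarz inequality gives $\|F_r\|_{L^1(0,T;L^2)}=o(r^{(n+4)/2})$. By \eqref{eq:energy},
\[
\sup_t\|e_r(t,\cdot)\|_{L^2(\Omega)}=o(r^{(n+4)/2}).
\]
Since $\|h_r\|_{L^1(0,T;L^2)}=O(r^{(n+4)/2})$, it follows that
\[
\|\dot u[h_r]\|_*^2=o(r^{n+4}),\qquad\iint_Qh_r\,b\cdot e_r=o(r^{n+4}).
\]

\emph{The leading order term.} We also have $\|h_rb-H_rb^0\|=o(r^{(n+2)/2})$. A change of variables therefore gives
\[
\iint_Qh_r\,b\cdot z_r=r^{n+4}\Big(\sum_ia_i^0b_i^0\iint_{\R\times\R^n}HZ_i+o(1)\Big).
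\]
We divide \eqref{eq:second} by $r^{n+4}$ and let $r\to0$, which yields $\sum_ia^0_ib^0_i\iint HZ_i\leq0$. By Plancherel's formula this reads
\begin{equation}\label{eq:P}
\iint P(\sigma,\xi)\,|\widehat W(\sigma,\xi)|^2\,d\sigma\,d\xi\leq0,\qquad P(\sigma,\xi):=\xi_1^2|\xi|^2\sum_ia_i^0b_i^0d_i\prod_{j\neq i}\big(\sigma^2+d_j^2|\xi|^4\big).
\end{equation}
The polynomial $P$ is homogeneous under the dilations $(\sigma,\xi)\mapsto(\lambda^2\sigma,\lambda\xi)$. Thus \eqref{eq:P} holds for all real $W\in\mathscr C_c^\infty(\R^{1+n})$ and, by density, for all real Schwartz functions. Let $\xi^0:=(1,0,\dots,0)$, and choose $\widehat W$ real, even and supported near $\pm(\tau,\xi^0)$. Since $P$ is even, we obtain
\[
0\geq P(\tau,\xi^0)=\Lambda\big(u_m(X_0),p_m(X_0);\tau\big)\prod_j(\tau^2+d_j^2).\qedhere
\]
\end{proof}

\subsection{Localisation for static controls}
\begin{proof}[Proof of Theorem \ref{th:LC}, part 2]
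Now $\omega_\delta\subset\Omega$. Almost every $x_0\in\omega_\delta$ is a Lebesgue point of $\mathds 1_{\omega_\delta}$, of $x\mapsto\int_0^T(|\nabla a|^2+|\nabla b|^2)\,dt$, and of the bounded maps $x\mapsto a(\cdot,x)$ and $x\mapsto b(\cdot,x)$ with values in $L^2(0,T;\R^N)$. Fix such a point.

Let $W=W(y)$ be smooth and supported in $\{|y|<1\}$, with $\int|\nabla W|^2=1$. Let $H:=-\Delta W$, and let $h_r=h_r(x)$ be given by Lemma \ref{le:pert}. For $\alpha\in\mathscr C_c^\infty((0,T);\R^N)$, set
\[
W_r(x):=W\Big(\frac{x-x_0}r\Big),\qquad z_r(t,x):=r^2W_r(x)\alpha(t),\qquad\eta:=\|a(\cdot,x_0)-D\alpha\|_{L^2(0,T)}.
\]
Below, $C$ does not depend on $\alpha$ or $r$, and the symbols $o$ and $O$ refer to $r\to0$ with $\alpha$ fixed. The remainder $e_r:=\dot u[h_r]-z_r$ solves
\begin{equation}\label{eq:estat}
(\LL-V_m)e_r=h_r(a-D\alpha)+(h_r-H_r)D\alpha+r^2W_r(V_m\alpha-\alpha').
\end{equation}

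\emph{Estimate of the remainder.} The Sobolev and H\"older inequalities give $\|v\|_{L^2(\BB_r)}\leq Cr^{1/2}\|v\|_{H^1(\Omega)}$ in every dimension. The function $h_r$ is bounded and has zero integral. Hence, for $\psi,v\in H^1(\Omega)$, the $L^1$ Poincar\'e inequality in $\BB_r$ gives
\[
\Big|\int_\Omega h_r\psi v\Big|\leq Cr\int_{\BB_r}|\nabla(\psi v)|\leq Cr\Big(\|\psi\|_{L^2(\BB_r)}+r^{1/2}\|\nabla\psi\|_{L^2(\BB_r)}\Big)\|v\|_{H^1(\Omega)}.
\]
We apply this at each time to the components of $a-D\alpha$ and of $b$. By the choice of $x_0$, their gradients are $O(r^{n/2})$ in $L^2((0,T)\times\BB_r)$, and the norm of $a-D\alpha$ in this space is at most $(C\eta+o(1))r^{n/2}$. Thus
\[
\|h_r(a-D\alpha)\|_{\X'}\leq(C\eta+o(1))\,r^{(n+2)/2},\qquad\|h_rb\|_{\X'}\leq(C+o(1))\,r^{(n+2)/2}.
\]
Next, $h_r-H_r$ has zero integral. By the Poincar\'e inequality, its norm in $H^1(\Omega)'$ is at most $Cr\|h_r-H_r\|_{L^2(\Omega)}=o(r^{(n+2)/2})$. The last term in \eqref{eq:estat} is $O(r^{(n+4)/2})$ in $L^2(Q)$. We conclude from \eqref{eq:energy} that
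\[
\|e_r\|_*+\|e_r\|_\X\leq(C\eta+o(1))\,r^{(n+2)/2}.
\]
As $\|z_r\|_*^2=O(r^{n+4})$, we obtain
\[
\|\dot u[h_r]\|_*^2\leq(C\eta^2+o(1))\,r^{n+2},\qquad\Big|\iint_Qh_r\,b\cdot e_r\Big|\leq(C\eta+o(1))\,r^{n+2}.
\]

\emph{The leading order term.} Since $\int HW=1$,
\[
\iint_Qh_r\,b\cdot z_r=r^{n+2}\Big(\int_0^Tb(t,x_0)\cdot\alpha(t)\,dt+o(1)\Big).
\]
Letting $r\to0$ in \eqref{eq:second} gives $\int_0^Tb(t,x_0)\cdot\alpha(t)\,dt\leq C(\eta+\eta^2)$. Finally we let $\alpha\to D^{-1}a(\cdot,x_0)$ in $L^2(0,T)$. As $b\cdot D^{-1}a=\Lambda(u_m,p_m;0)$, the proof is complete.
\end{proof}

\subsection{Construction of problems with a constant maximiser}\label{se:counter}
We first show that the frequency inequality controls the bilinear term for all perturbations, and not only for concentrated ones.

\begin{lemma}\label{le:diss}
Let $a,b\in\R^N$ be constant vectors with $a\neq0$, and let $\Lambda(\tau):=\sum_ia_ib_i\frac{d_i}{d_i^2+\tau^2}$. Let $A:=K-\mu\Delta$ with $K\geq0$ and $\mu>0$. Given $h\in L^2(Q)$ and $F\in L^2(Q;\R^N)$, let $z$ and $R$ solve
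\[
\partial_tz+DAz=ha,\qquad\partial_tR+DAR=F,\qquad z(0,\cdot)=R(0,\cdot)=0.
\]
The following hold with a constant $C$ that depends only on $a,b,D$ and $T$.
\begin{enumerate}
\item $\|R\|_*\leq C\|F\|$ and $\big|\iint_Qh\,b\cdot R\big|\leq C\|z\|_*\|F\|$.
\item If $\Lambda(\tau)\leq0$ for all $\tau$, then $\iint_Qh\,b\cdot z\leq0$.
\item If $\Lambda(0)\leq0$ and $h$ is static, then $\iint_Qh\,b\cdot z\leq C\|z\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{1.} The operator $A$ is self-adjoint and non-negative. Hence $\|R(t,\cdot)\|_{L^2(\Omega)}\leq\sqrt T\|F\|$. Squaring the equation of $R_i$ and integrating, we also get
\[
\|\partial_tR_i\|^2+d_i^2\|AR_i\|^2+d_i\|A^{1/2}R_i(T,\cdot)\|_{L^2(\Omega)}^2=\|F_i\|^2 .
\]
Choose $k$ such that $a_k\neq0$. The equation of $z_k$ and an integration by parts give
\[
a_k\iint_Qh\,b\cdot R=\int_\Omega z_k(T,\cdot)\,b\cdot R(T,\cdot)+\iint_Qz_k\,b\cdot(-\partial_tR+d_kAR),
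\]
and the claim follows.

For the other two points we expand in an orthonormal basis of eigenfunctions of $A$. It is enough to treat one mode, with eigenvalue $\nu\geq0$. We still denote its coefficients by $h(t)$ and $z(t)$, so that $z(t)=\int_0^te^{-\nu(t-s)D}a\,h(s)\,ds$.

\emph{2.} Extend $h$ by zero outside $(0,T)$. For $\nu>0$, Plancherel's formula gives
\[
\int_0^Th\,b\cdot z=\frac1{2\pi}\int_\R\mathrm{Re}\big(b\cdot(\ii\sigma+\nu D)^{-1}a\big)|\widehat h(\sigma)|^2d\sigma=\frac1{2\pi\nu}\int_\R\Lambda\Big(\frac\sigma\nu\Big)|\widehat h(\sigma)|^2d\sigma\leq0.
\]
The case $\nu=0$ follows by continuity.

\emph{3.} Here $h$ is a number and $z_i(t)=a_ih\int_0^te^{-\nu d_is}ds$. We claim that
\[
\int_0^Th\,b\cdot z\leq\frac{Ch^2}{(1+\nu)^2},\qquad\frac{h^2}{(1+\nu)^2}\leq C\int_0^T|z|^2 .
\]
For $\nu\leq1$, this follows from $te^{-d_iT}\leq\int_0^te^{-\nu d_is}ds\leq t$. For $\nu\geq1$, it follows from
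\[
\int_0^Th\,b\cdot z=\frac{Th^2}{\nu}\Lambda(0)+O\Big(\frac{h^2}{\nu^2}\Big),\qquad|z_k(t)|\geq|a_kh|\,\frac{1-e^{-d_kt}}{\nu d_k}.\qedhere
\]
\end{proof}

\begin{proposition}\label{pr:counter}
Let $\bar u,\bar p\in\R^N$ satisfy $c:=\bar p\cdot g(\bar u)>0$. For $K,L>0$, define $u^0:=\bar u$ and
\begin{gather*}
f(u):=-m_0\,g(u)-KD(u-\bar u),\\
j_1(u):=K\bar p\cdot D(u-\bar u)-L|u-\bar u|^2,\qquad j_2(u):=\bar p\cdot(u-\bar u)-L|u-\bar u|^2 .
\end{gather*}
There exists $L$ such that, for all large $K$, $(\mathbf H_1)$-$(\mathbf H_2)$ hold, $\sup_{m\in\U}\|u_m-\bar u\|_{L^\infty}=O(1/K)$, $\J$ is increasing, and:
\begin{enumerate}
\item if $\Lambda(\bar u,\bar p;\tau)\leq0$ for all $\tau$, then $m_0$ is the only solution of $(\mathbf P)$ and of $(\mathbf P_c)$;
\item if $\Lambda(\bar u,\bar p;0)\leq0$, then $m_0$ is the only solution of $(\mathbf P^s)$ and of $(\mathbf P^s_c)$.
\end{enumerate}
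\end{proposition}
\begin{proof}
In this proof the constants $C$ and $C_1$ do not depend on $K$, $L$ or $m$. Let $m\in\U$, $h:=m-m_0$ and $A:=K-\Delta$. The function $w:=u_m-\bar u$ solves
\begin{equation}\label{eq:wK}
\partial_tw+DAw=h\,g(\bar u+w),\qquad w(0,\cdot)=0 .
\end{equation}
As long as $|w|\leq1$, the scalar maximum principle applied to each component gives $|w|\leq C/K$. For large $K$ the solution therefore exists up to time $T$ and satisfies this bound. This proves $(\mathbf H_2)$, and $(\mathbf H_1)$ is clear.

\emph{Optimality of $m_0$.} Let $a:=g(\bar u)$, which is not zero, and $b:=g'(\bar u)^\top\bar p$. We take the scalar product of \eqref{eq:wK} with $\bar p$ and integrate over $Q$. This gives
\[
\J(m)=\iint_Qh\,\bar p\cdot g(\bar u+w)-L\|w\|_*^2\leq c\iint_Qh+\iint_Qh\,b\cdot w+(C-L)\|w\|_*^2 .
\]
Write $w=z+R$ as in Lemma \ref{le:diss}, with $F:=h\,(g(\bar u+w)-g(\bar u))$. Then $\|F\|\leq C\|w\|$. The first point of the lemma yields $\|z\|_*\leq C\|w\|_*$ and $|\iint_Qh\,b\cdot R|\leq C\|w\|_*^2$. In case 1, and in case 2 for $m\in\U_s$, the other two points yield $\iint_Qh\,b\cdot z\leq C\|w\|_*^2$. As $\J(m_0)=0$, we obtain
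\[
\Big(\J(m)-c\iint_Qm\Big)-\Big(\J(m_0)-c\iint_Qm_0\Big)\leq(C_1-L)\|w\|_*^2 .
\]
We fix $L:=C_1+1$. The right-hand side is then negative unless $w=0$, and in that case \eqref{eq:wK} gives $h=0$. Thus $m_0$ is the only solution of the penalised problem. The penalisation is constant on $\M$, so $m_0$ is also the only solution of the constrained problem.

\emph{Monotonicity.} For any $m\in\U$, the function $q:=p_m-\bar p$ solves
\[
-\partial_tq+DAq=h\,g'(u_m)^\top(\bar p+q)-2Lw,\qquad q(T,\cdot)=-2Lw(T,\cdot).
\]
The scalar maximum principle gives $\|q\|_{L^\infty}\leq\frac CK(1+L+\|q\|_{L^\infty})$. Hence $\Phi_m=c+O(1/K)$, uniformly in $m$, and this is positive for large $K$.
\end{proof}

\subsection{From the frequency condition to the Pick matrix}
We now return to $g(u)=Bu$. Setting $\varphi_i:=\beta_iu_ip_i$, we have
\begin{equation}\label{eq:phi}
p\cdot g(u)=\sum_{i\in I}\varphi_i,\qquad\Lambda(u,p;\tau)=\Lambda_\varphi(\tau):=\sum_{i\in I}\beta_i\varphi_i\frac{d_i}{d_i^2+\tau^2}.
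\end{equation}

\begin{lemma}\label{le:pick}
The matrix $\Pi$ is positive semi-definite if and only if every $\varphi\in\R^I$ with $\Lambda_\varphi\leq0$ on $\R$ satisfies $\sum_i\varphi_i\leq0$.
\end{lemma}
\begin{proof}
All sums are over $I$. For $y\in\R^I$, define $\varphi^y_i:=-2\sum_j\frac{\beta_jy_iy_j}{d_i+d_j}$. We have
\begin{equation}\label{eq:ident}
\sum_i\varphi^y_i=-y\cdot\Pi y,\qquad\Lambda_{\varphi^y}(\tau)=-\Big|\sum_i\frac{\beta_iy_i}{d_i+\ii\tau}\Big|^2 .
\end{equation}
The first identity follows by symmetrising in $(i,j)$. For the second, expand the square, use
\[
\frac1{(d_i+\ii\tau)(d_j-\ii\tau)}=\frac1{d_i+d_j}\Big(\frac1{d_i+\ii\tau}+\frac1{d_j-\ii\tau}\Big),
\]
and exchange $i$ and $j$ in the last term. The ``if'' part follows at once from \eqref{eq:ident}.

Conversely, assume that $\Pi$ is positive semi-definite and that $\Lambda_\varphi\leq0$. If $d_i=d_j$, the corresponding $2\times2$ principal minor of $\Pi$ is $-(\beta_i-\beta_j)^2/(4d_i^2)$, so $\beta_i=\beta_j$. We may then merge the two indices, adding $\varphi_i$ and $\varphi_j$. We can thus assume that the $d_i$ are distinct. Write
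\[
-\Lambda_\varphi(\tau)=\frac{S(\tau^2)}{\prod_i(d_i^2+\tau^2)},
\]
where $S$ is a real polynomial of degree less than $|I|$, non-negative on $[0,\infty)$. Its positive roots have even multiplicity. Hence $S(\tau^2)$ is a non-negative constant times a product of factors of the two forms
\[
\tau^2+\lambda^2=|\ii\tau+\lambda|^2\quad(\lambda\in\R),\qquad(\tau^2+\zeta^2)(\tau^2+\bar\zeta^2)=|(\ii\tau+\zeta)(\ii\tau+\bar\zeta)|^2\quad(\zeta\in\mathbb C).
\]
Therefore $S(\tau^2)=|S_1(\ii\tau)|^2$ for a real polynomial $S_1$ of degree less than $|I|$. Since $\beta_i\neq0$, a partial fraction decomposition provides $y\in\R^I$ such that
\[
\frac{S_1(s)}{\prod_i(d_i+s)}=\sum_i\frac{\beta_iy_i}{d_i+s}.
\]
By \eqref{eq:ident}, $\Lambda_\varphi=\Lambda_{\varphi^y}$. The functions $\tau\mapsto(d_i^2+\tau^2)^{-1}$ are linearly independent, so $\varphi=\varphi^y$ and $\sum_i\varphi_i=-y\cdot\Pi y\leq0$.
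\end{proof}

\subsection{End of the proofs}\label{se:end}
\begin{proof}[Proof of Theorem \ref{th:dyn}]
Assume (i), and let $m$ solve $(\mathbf P)$ or $(\mathbf P_c)$. Theorem \ref{th:LC}, \eqref{eq:phi} and Lemma \ref{le:pick} give
\begin{equation}\label{eq:neg}
\Phi_m\leq0\quad\text{a.e. in }\{0<m<1\}.
\end{equation}
On the other hand $\Phi_m>0$ a.e. in this set, by assumption in (ii) and by \eqref{eq:first} in (iii). The singular set is thus negligible.

If (i) fails, Lemma \ref{le:pick} provides $\varphi$ with $\sum_i\varphi_i>0$ and $\Lambda_\varphi\leq0$. We apply the first case of Proposition \ref{pr:counter} with $\bar u:=\one$, $\bar p_i:=\varphi_i/\beta_i$ for $i\in I$, and $\bar p_i:=0$ otherwise. For large $K$ the resulting data have all the stated properties. In particular (ii) and (iii) both fail.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:stat}]
Under (i$_s$) we have $\Lambda(u_m,p_m;0)=\kappa\Phi_m$. By Theorem \ref{th:LC}, a maximiser satisfies $\int_0^T\Phi_m\,dt\leq0$ a.e. in its singular set, and we conclude as before.

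If (i$_s$) fails, there is $\varphi\in\R^I$ with $\sum_i\varphi_i>0\geq\sum_i\varphi_i\beta_i/d_i=\Lambda_\varphi(0)$. Indeed, if the ratios $\beta_i/d_i$ are not all equal, these two linear forms in $\varphi$ are independent; if they are equal, they are negative and we take $\varphi_i=1$. We apply the second case of Proposition \ref{pr:counter}, with $(\bar u,\bar p)$ as above.
\end{proof}

\section{Proof of Theorems \ref{th:lin} and \ref{th:LV}}
\subsection{Estimates for large diffusion}
In this section $\LL_\mu:=\partial_t-\mu D\Delta$ replaces $\LL$, and constants do not depend on $\mu\geq1$ or on $m$. We denote by $0=\lambda_0<\lambda_1\leq\dots$ the eigenvalues of $-\Delta$. Both theorems reduce to the following situation: $f=f(u)$, the initial datum is a constant $\bar u$ with $m_0B\bar u+f(\bar u)=0$, $j_1=0$, $j_2$ is a linear form in $u$, and the bound in $(\mathbf H_2)$ is uniform in $\mu$. Then $u_{m_0}=\bar u$, and $\bar p:=p_{m_0}$ depends neither on $x$ nor on $\mu$.

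For $m\in\M$, let $h:=m-m_0$ and $w:=u_m-\bar u$. We write $w=z+R$, where
\[
\LL_\mu z=hB\bar u,\qquad z(0,\cdot)=0 .
\]

\begin{lemma}\label{le:large}
For all $m\in\M$,
\[
\|w\|_{L^\infty}+\|p_m-\bar p\|_{L^\infty}\leq\frac C\mu,\qquad\|w\|+\|\LL_\mu R\|+\sqrt\mu\,\|\nabla R\|\leq C\|z\|.
\]
\end{lemma}
\begin{proof}
With $q:=p_m-\bar p$, we have $w(0,\cdot)=q(T,\cdot)=0$ and
\[
\LL_\mu w=hB\bar u+O(|w|),\qquad-\partial_tq-\mu D\Delta q=hB\bar p(t)+O(|w|+|q|).
\]
As $h(t,\cdot)$ has zero mean, $\|e^{s\Delta}h(t,\cdot)\|_{L^\infty}\leq Ce^{-\lambda_1s}$. The terms $hB\bar u$ and $hB\bar p$ therefore contribute $O(1/\mu)$ to Duhamel's formula, and Gr\"onwall's lemma gives the first estimate. Next, $|\LL_\mu R|\leq C|w|\leq C(|z|+|R|)$. Testing against $R$ and using Gr\"onwall's lemma, we get $\sup_t\|R(t,\cdot)\|^2_{L^2(\Omega)}+\mu\|\nabla R\|^2\leq C\|z\|^2$. The second estimate follows.
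\end{proof}

\subsection{Uncoupled heat equations}
\begin{proof}[Proof of Theorem \ref{th:lin}]
Replacing $u_i$ with $e^{-\beta_im_0t}u_i$ and rescaling the weights, we may work with $f(u)=-m_0Bu$ and $\bar u=\one$. The states are bounded uniformly in $\mu$ by the maximum principle, and $\bar p=\gamma$.

Let $\varphi$ be the vector chosen in Section \ref{se:end} when (i), respectively (i$_s$), fails, extended by zero outside $I$. Write $\beta:=B\one$. Fix $\e>0$ such that $\sum_i(\varphi_i-\e\beta_i)>0$, and choose $\gamma$ such that $B\gamma=\varphi-\e\beta$. By Lemma \ref{le:large}, $\Phi_m=\sum_i(\varphi_i-\e\beta_i)+O(1/\mu)$ for $m\in\M$, which is positive for large $\mu$.

Let $m\in\M$, respectively $m\in\M_s$. Integrating $\LL_\mu w=hB(\one+w)$ against $\gamma$ gives
\[
\J(m)-\J(m_0)=\iint_Qh\,\varphi\cdot z-\e\iint_Qh\,\beta\cdot z+\iint_Qh\,(B\gamma)\cdot R .
\]
We apply Lemma \ref{le:diss} with $K=0$ and $a=\beta$. The first term is at most $C\|z\|^2$. In view of Lemma \ref{le:large}, the third is at most $C\|z\|_*\|z\|$. For the second, $z(t,\cdot)$ has zero mean, so that
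\[
\iint_Qh\,\beta\cdot z=\iint_Qz\cdot\LL_\mu z\geq\frac12\int_\Omega|z(T,\cdot)|^2+\mu\lambda_1(\min_id_i)\|z\|^2 .
\]
Young's inequality now yields $\J(m)-\J(m_0)\leq\big(C-\e\mu\lambda_1\min_id_i\big)\|z\|^2$. For large $\mu$ this is negative unless $z=0$, that is, unless $m=m_0$.
\end{proof}

\subsection{The competition system}
\begin{proof}[Proof of Theorem \ref{th:LV}]
The maximum principle gives $0\leq u_i\leq1$. We are in the situation of Lemma \ref{le:large}, with $B=\mathrm{Id}$ and $\bar u=\theta\one$. Let $M:=\left(\begin{smallmatrix}1&\chi\\\chi&1\end{smallmatrix}\right)$. Then $\bar p\,'=\theta M\bar p$ and $\bar p(T)=(1,0)$, whence
\[
\bar p(T-s)=e^{-\theta s}\big(\cosh(\chi\theta s),\,-\sinh(\chi\theta s)\big).
\]
It follows that $\Phi_m=\theta e^{-m_0(T-t)}+O(1/\mu)>0$ for all $m\in\M$ when $\mu$ is large. Condition \eqref{eq:two} holds, so \eqref{eq:neg} proves the first point.

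The number $\Gamma:=\sum_{i=1}^2d_i^{-1}\int_0^T\bar p_i$ has the sign of $d_2/d_1-\rho$. The diffusion matrix being $\mu D$, we have
\[
\int_0^T\Lambda(u_m,p_m;0)\,dt=\frac1\mu\Big(\theta\Gamma+O\Big(\frac1\mu\Big)\Big).
\]
If $\Gamma>0$ this is positive for large $\mu$, and Theorem \ref{th:LC} proves the second point.

Assume that $\Gamma<0$ and let $m\in\M_s$. We have $\LL_\mu w+\theta Mw=h(\theta\one+w)+O(|w|^2)$. Integrating against $\bar p$, and recalling that $h$ has zero mean, we find
\[
\J(m)-\J(m_0)\leq\iint_Qh\,\bar p\cdot z+\iint_Qh\,\bar p\cdot R+C\|w\|^2 .
\]
Let $h_l$ be the coefficients of $h$ in the eigenbasis of $-\Delta$, and let $\mathcal E:=\sum_{l\geq1}h_l^2/\lambda_l$. The coefficients of $z_i$ are $\theta h_l(1-e^{-\mu d_i\lambda_lt})/(\mu d_i\lambda_l)$. Hence
\[
\iint_Qh\,\bar p\cdot z=\frac{\mathcal E}\mu\Big(\theta\Gamma+O\Big(\frac1\mu\Big)\Big),\qquad\|z\|^2\leq\frac{C\mathcal E}{\mu^2}.
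\]
By Lemma \ref{le:large}, $\|w\|^2\leq C\mathcal E\mu^{-2}$ and $|\iint_Qh\,\bar p\cdot R|\leq C\sqrt{\mathcal E}\,\|\nabla R\|\leq C\mathcal E\mu^{-3/2}$. Altogether,
\[
\J(m)-\J(m_0)\leq\frac{\mathcal E}\mu\big(\theta\Gamma+C\mu^{-1/2}\big).
\]
For large $\mu$ this is negative unless $h=0$, which proves the third point.
\end{proof}

\section{Conclusion}
\subsection{Generalisations of Theorem \ref{th:dyn}}
\subsubsection{Other types of interactions}
Theorem \ref{th:LC} and Proposition \ref{pr:counter} were proved for a general $g$. They characterise the interactions $m\,g(u)$ that enjoy the bang-bang property for time-dependent controls.

\begin{theorem}\label{th:g}
Let $g\in\mathscr C^2(\R^N;\R^N)$. For \eqref{eq:state}, each of the statements (ii) and (iii) of Theorem \ref{th:dyn} is equivalent to the following condition: whenever $u,p\in\R^N$ satisfy $p\cdot g(u)>0$, there is $\tau\in\R$ such that $\Lambda(u,p;\tau)>0$.
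\end{theorem}
\begin{proof}
If the condition holds, Theorem \ref{th:LC} gives \eqref{eq:neg}, and (ii) and (iii) follow as before. If it fails at some $(\bar u,\bar p)$, Proposition \ref{pr:counter} contradicts both (ii) and (iii).
\end{proof}

For $N=1$, the condition is that $g'>0$ wherever $g\neq0$. For $g(u)=Bu$ with $B$ invertible and not diagonal, it always fails. Indeed, take a vector $e_i$ of the canonical basis such that $Be_i$ is not parallel to $e_i$, let $u:=B^{-1}e_i$, and choose $p$ with $p\cdot e_i=1$ and $p\cdot Be_i=0$. Then $\Lambda(u,p;\cdot)\equiv0$. Thus, among invertible matrices $B$, the diagonal ones that satisfy (i) are the only ones with the bang-bang property for all data.

\subsubsection{Other diffusion operators}
Heterogeneous diffusion is discussed as an open direction in \cite{M1}. Our localisation requires no regularity of the coefficients.

\begin{proposition}
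In \eqref{eq:sys}, replace $d_i\Delta u_i$ with $\nabla\cdot(A_i(t,x)\nabla u_i)$, where the $A_i$ are symmetric, bounded, measurable and uniformly elliptic, with no-flux boundary conditions. Assume that, for a.e. $(t,x)$, there is a unit vector $\xi^0$ such that \eqref{eq:pick} is positive semi-definite with $d_i=A_i(t,x)\xi^0\cdot\xi^0$. Then statements (ii) and (iii) of Theorem \ref{th:dyn} hold. In particular, they hold for all such $A_i$ when $\beta_1=\dots=\beta_N>0$.
\end{proposition}
\begin{proof}
Estimates \eqref{eq:energy} and \eqref{eq:sup} remain valid, and so do Sections \ref{se:exp} and \ref{se:pert}. In Section \ref{se:locdyn}, we take for $X_0$ a point which is also a Lebesgue point of the $A_i$ and at which the assumption holds. In the definition of $H$ and $Z_i$, we replace $d_j\Delta_y$ with $\nabla_y\cdot(A_j(X_0)\nabla_y)$ and $\partial_{y_1}$ with $\xi^0\cdot\nabla_y$. The equation of $e_r$ gains the source terms $\nabla\cdot\big((A_i-A_i(X_0))\nabla z_{r,i}\big)$. Since $|\nabla z_r|\leq Cr\mathds 1_{Q_r}$, these are $o(r^{(n+4)/2})$ in $\X'$, and the estimate of $e_r$ is unchanged. Evaluating the resulting polynomial at $(\tau,\xi^0)$ gives $\Lambda\leq0$ with $d_i=A_i(X_0)\xi^0\cdot\xi^0$. Lemma \ref{le:pick} then yields \eqref{eq:neg}. The last assertion follows from Remark \ref{re:pick}.
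\end{proof}

\subsection{Limits of the results and open questions}
Theorems \ref{th:dyn} and \ref{th:stat} are statements about all data at once, and a given problem may have bang-bang maximisers although the criterion fails. For instance, if $u_{m,i}\,p_{m,i}>0$ for every $i$, then $\Lambda>0$ and Theorem \ref{th:LC} gives the bang-bang property for any $(d_i,\beta_i)$. For the competition system we have located the transition only when $\mu$ is large, and we do not know what static maximisers look like for moderate or small $\mu$.

We have not addressed the regularity of optimal sets. For systems, $\Lambda$ may change sign with $\tau$, so that the second derivative of $\J$ need not be positive at small scales. It is not clear whether a theory like that of \cite{FMP} can be developed in this situation.

Finally, (i$_s$) is in general much stronger than (i). It would be interesting to know which criterion applies when the resource is allowed to move, but only at a bounded speed.

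\begin{thebibliography}{99}
\bibitem{ABK} M.~S. Aronna, J.~F. Bonnans and A. Kr\"oner. Optimal control of infinite dimensional bilinear systems: application to the heat and wave equations. \emph{Math. Program.} 168, 2018. arXiv:1602.06469.
\bibitem{BFG} S. Bittanti, G. Fronza and G. Guardabassi. Periodic control: a frequency domain approach. \emph{IEEE Trans. Automat. Control} 18:33--38, 1973.
\bibitem{BDM} G. Buttazzo and G. Dal Maso. An existence result for a class of shape optimization problems. \emph{Arch. Rational Mech. Anal.} 122:183--195, 1993.
\bibitem{FMP} L. Ferreri, I. Mazari-Fouquer and R. Prunier. Unstable free boundary problems in optimal control theory: existence and regularity. arXiv:2605.00694, 2026.
\bibitem{Goh} B.~S. Goh. Necessary conditions for singular extremals involving multiple control variables. \emph{SIAM J. Control} 4:716--731, 1966.
\bibitem{Kelley} H.~J. Kelley. A second variation test for singular extremals. \emph{AIAA J.} 2:1380--1382, 1964.
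\bibitem{Lou} Y. Lou. On the effects of migration and spatial heterogeneity on single and multiple species. \emph{J. Differential Equations} 223:400--426, 2006.
\bibitem{M1} I. Mazari. The bang-bang property in some parabolic bilinear optimal control problems \emph{via} two-scale asymptotic expansions. \emph{J. Funct. Anal.} 284, 2023. arXiv:2111.04796.
\bibitem{MNP} I. Mazari, G. Nadin and Y. Privat. Optimisation of the total population size for logistic diffusive equations: bang-bang property and fragmentation rate. \emph{Comm. Partial Differential Equations} 47, 2022. arXiv:2105.10169.
\bibitem{M2} I. Mazari-Fouquer. Existence of optimal shapes in parabolic bilinear optimal control problems. \emph{Arch. Ration. Mech. Anal.} 248, 2024.
\bibitem{MN} I. Mazari-Fouquer and G. Nadin. Localising optimality conditions for the linear optimal control of semilinear equations \emph{via} concentration results for oscillating solutions of linear parabolic equations. arXiv:2205.11847, 2022.
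\bibitem{NY} K. Nagahara and E. Yanagida. Maximization of the total population in a reaction-diffusion model with logistic growth. \emph{Calc. Var. Partial Differential Equations} 57, 2018.
\bibitem{Pick} G. Pick. \"Uber die Beschr\"ankungen analytischer Funktionen, welche durch vorgegebene Funktionswerte bewirkt werden. \emph{Math. Ann.} 77:7--23, 1916.
\bibitem{Willems} J.~C. Willems. Least squares stationary optimal control and the algebraic Riccati equation. \emph{IEEE Trans. Automat. Control} 16:621--634, 1971.
\bibitem{YS} D.~C. Youla and M. Saito. Interpolation with positive-real functions. \emph{J. Franklin Inst.} 284:77--108, 1967.
\end{thebibliography}

\appendix
\section{Standard facts about the parabolic system}\label{app}
\paragraph{Estimates \eqref{eq:energy} and \eqref{eq:sup}}
Let $E$ be the left-hand side of \eqref{eq:energy}. We test the equation against $\exp(-2\lambda t)\,e$, with $\lambda:=\|V\|_{L^\infty}+1$, and integrate over $(0,t)$. Taking the supremum in $t$ gives $E^2\leq C(\|F_1\|_{L^1(0,T;L^2)}+\|F_2\|_{\X'})E$, which is \eqref{eq:energy}. Each scalar heat flow is a contraction of $L^\infty(\Omega)$, so Duhamel's formula and Gr\"onwall's lemma give \eqref{eq:sup}. Both arguments also apply to non-zero initial data, to the backward system \eqref{eq:adj}, and to uniformly elliptic operators in divergence form.

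\paragraph{Existence of maximisers}
By $(\mathbf H_1)$-$(\mathbf H_2)$, the right-hand side of \eqref{eq:state} is bounded uniformly in $m\in\U$. The functions $u_m-e^{tD\Delta}u^0$ are therefore bounded in $H^1(0,T;L^2)\cap L^\infty(0,T;H^1)$, hence relatively compact in $\mathscr C([0,T];L^2)$. If $m_k\rightharpoonup m$ weakly-$*$, we can pass to the limit in \eqref{eq:state}. Bounded solutions being unique, $u_{m_k}\to u_m$ in $\mathscr C([0,T];L^2)$, and so $\J(m_k)\to\J(m)$. The sets $\U$, $\M$, $\U_s$ and $\M_s$ are weakly-$*$ sequentially compact, so the four problems have solutions.

\end{document}
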